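\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\Sc}{\mathcal S}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\let\epsilon\varepsilon
\let\phi\varphi

\begin{document}

\begin{center}
{\large A Huber--Strassen Theorem for Gaussian Signals with\\
Imprecisely Known Means and Covariance Matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A Gaussian signal is observed through a linear system in Gaussian noise. Its mean
and covariance matrix are only known to lie in compact sets $\A$ and $\C$. We
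determine all pairs $(\A,\C)$ for which, whatever the system, the minimax test is
the likelihood ratio test for one least favorable signal law. The result is not
asymptotic: the error probabilities coincide exactly, in every dimension and for
every false alarm probability. For zero-mean signals, the necessary and sufficient
condition is that for any $C_0,C_1\in\C$ some $C\in\C$ satisfies
$(u,Cu)^2\le(u,C_0u)(u,C_1u)$ for all vectors $u$. It holds for all geodesically
convex sets of matrices and all log-convex classes of spectral densities. If
$0\notin\A$, the covariance must be known and $\A$ must be convex as seen from the
origin. When these conditions fail, there is a system in which even the error
exponent is degraded, once the signal law may vary between repetitions.
\end{abstract}

\section{Introduction and the Main Results}

\subsection{Problem Setting}

Let $s_1,\dots,s_k$ be independent realizations of a Gaussian signal with mean
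$b\in\R^d$ and positive semidefinite covariance matrix $C$. An \emph{observation
scheme} is a list $\Sc=(H_1,\dots,H_k)$ of known $n\times d$ matrices, where $n$ and
$k$ are arbitrary. From a vector $y\in\R^n$ we have to decide between
\begin{equation}\label{model}
\mathcal H_0\colon\ y=\xi,\qquad
\mathcal H_1\colon\ y=\sum_{j=1}^kH_js_j+\xi,\qquad \xi\sim\mathcal N(0,I),
\end{equation}
with $\xi$ independent of the signal. This covers repeated snapshots, filtering,
sensor arrays and, after whitening, colored noise. Under $\mathcal H_1$ the mean and
covariance of $y$ are
\begin{equation}\label{mV}
m=\sum_jH_jb,\qquad V=I+\sum_jH_jCH_j'.
\end{equation}
The parameter $\theta=(b,C)$ is only known to belong to $\F=\A\times\C$. For $k=1$
and $H_1=I$ we obtain the model of Burnashev \cite{Bur22} with covariance $I+C$.

Write $\P$ and $\Q_\theta=\Q_{m,V}$ for the two laws of $y$, and $p$ and
$q_\theta=q_{m,V}$ for their densities. We use $|V|$ for the determinant and
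$\preceq$ for the order of quadratic forms. The Kullback--Leibler divergence
$D(\P\|\Q_\theta)$ is
\begin{equation}\label{div}
D(\theta)=D(m,V)=\tfrac12\bigl[\ln|V|+\tr V^{-1}-n+(m,V^{-1}m)\bigr].
\end{equation}

A test is a measurable function $\phi\colon\R^n\to[0,1]$, the probability of
accepting $\mathcal H_0$. It has level $\alpha\in(0,1)$ if $\E_\P\phi\ge1-\alpha$.
The minimax miss probability is
$$
\beta(\alpha,\F)=\min_{\phi\ \text{of level}\ \alpha}\ \sup_{\theta\in\F}\E_\theta\phi .
$$
The minimum is attained, because the tests of level $\alpha$ form a weak-$*$ compact
set. With $\beta(\alpha,\theta)$ denoting the same quantity for one alternative,
\begin{equation}\label{basic}
\max_{\theta\in\F}\beta(\alpha,\theta)\le\beta(\alpha,\F).
\end{equation}

\medskip\noindent{\bf Definition 1.} The set $\F$ is \emph{reducible} in a given
scheme at level $\alpha$ if equality holds in \eqref{basic}.

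\medskip
In that case a minimax test is optimal against each maximizer in \eqref{basic}. Hence
it is the likelihood ratio test (LR-test) for that single law, and nothing is lost
through not knowing $\theta$.

For neighborhoods of distributions, the classical answer to the reducibility question
is the theorem of Huber and Strassen \cite{HS}. Least favorable laws exist for sets
generated by 2-alternating capacities, and this property is essentially necessary;
see \cite{FZP} for a survey. That theory does not apply to parametric sets of
correlated Gaussian laws. Convex sets of means in white noise are reducible
\cite{Bur79}, and near-optimal tests for several other convex models are built in
\cite{GJN}. For unknown covariances much less is known. Reductions of sets of
diagonal matrices are studied in \cite{Bur17}. Quadratic detectors with computable
risk bounds are given in \cite{JN}.

The papers \cite{ZP,Bur21,Bur22} replace \eqref{basic} by the corresponding relation
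between exponents as $n\to\infty$. Their conditions say, in our notation, that for
some $\theta^*\in\F$
\begin{equation}\label{dom}
\E_\P\frac{q_\theta}{q_{\theta^*}}\le e^{o(n)},\qquad\theta\in\F .
\end{equation}
With $1$ on the right-hand side, this inequality also underlies the theory of
e-variables \cite{GHK}.

We solve the exact problem. We find all sets $\A\times\C$ that are reducible in every
scheme. For covariances the relevant property turns out not to be ordinary convexity.

\subsection{Assumptions}

Throughout, $\A$ and $\C$ are nonempty and compact. The matrices in $\C$ need not
commute or be invertible, and no parameter tends to infinity. By \eqref{mV} we always
have $V\succeq I$. Other positive definite $V$, which are admitted in \cite{Bur22},
are not treated here.

\medskip\noindent{\bf Definition 2.} A set $\C$ of positive semidefinite matrices is
\emph{log-convex} if for any $C_0,C_1\in\C$ there is $C\in\C$ such that
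\begin{equation}\label{lc}
(u,Cu)^2\le(u,C_0u)\,(u,C_1u)\qquad\text{for all }u .
\end{equation}

\medskip\noindent{\bf Definition 3.} A set $\A$ is \emph{radially convex} if for every
$b\in\conv\A$ there is $\lambda\in[0,1]$ with $\lambda b\in\A$.

\subsection{Main results}

\noindent{\bf Theorem 1.} {\it For $\F=\A\times\C$ the following are equivalent.
\begin{itemize}
\item[\rm(i)] $\F$ is reducible in every scheme at every level.
\item[\rm(ii)] At some level $\alpha\in(0,1)$, $\F$ is reducible in every scheme.
\item[\rm(iii)] In every scheme there is $\theta^*\in\F$ such that
$\E_\P[q_\theta/q_{\theta^*}]\le1$ for all $\theta\in\F$.
\item[\rm(iv)] One of the following holds:

{\rm(a)} $0\in\A$ and $\C$ is log-convex;

{\rm(b)} $\C$ consists of one matrix and $\A$ is radially convex.
\end{itemize}}

Thus log-convexity plays for covariance matrices the role that the 2-alternating
property plays in \cite{HS}. One difference is that the least favorable law may now
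depend on the level and on the scheme. Examples are given in \S4. Among them are
likelihood confidence regions for $C$ and classes of stationary signals, for which we
obtain exactly minimax tests at every finite length.

When (iv) fails, the loss need not be a small finite-sample effect. Repeat a scheme
$N$ times independently, allow $\theta\in\F$ to change arbitrarily between
repetitions, and let $\beta_N$ be the minimax miss probability at a fixed level.

\medskip\noindent{\bf Corollary 1.} {\it If {\rm(iv)} holds, then
$N^{-1}\ln\beta_N\to-\min_\F D(\theta)$ in every scheme. If {\rm(iv)} fails, there
is a scheme in which $\liminf N^{-1}\ln\beta_N>-\min_\F D(\theta)$.}

\medskip\noindent{\it Remark 1.} In \cite{Bur22} condition \eqref{dom} is also stated
to be necessary for preserving the exponent. We do not use this, and for arbitrary sets
it is not true. The two shifts $\pm a$ are tested with the exponent $\|a\|^2/2$ of one
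shift, while the expectation in \eqref{dom} equals $e^{2\|a\|^2}$. The proof of
Corollary~1 shows a setting in which the mixture argument of \cite{Bur22} does give
necessity.

\medskip
By Theorem 1, a mean bounded away from zero together with an uncertain covariance
always prevents exact reduction in some scheme. For a single record, a reduction with
a small loss is still possible. Below, $c_\alpha$ denotes constants depending only on
$\alpha$.

\medskip\noindent{\bf Theorem 2.} {\it Let the alternatives be $\Q_{m,V}$ with
$m\in\A$ and $V\in\M$. Assume that $\A$ is radially convex and that $\M$ is a compact
log-convex set of matrices $V\succeq I$ with a greatest element $B$. Assume also that
$V\in\M$ and $V\preceq W\preceq B$ imply $W\in\M$. Put
$$
D_*=\min_{V\in\M}D(0,V)+\tfrac12\min_{m\in\A}(m,B^{-1}m).
$$
Then there is $(a,M_1)\in\A\times\M$ such that
$\E_\P[q_{m,V}/q_{a,M_1}]\le\|B\|^{1/2}$ on $\A\times\M$, and
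\begin{equation}\label{joint}
\bigl|\ln\beta(\alpha,\A\times\M)+D_*\bigr|\le
c_\alpha\bigl(1+\sqrt{D_*}+\ln\|B\|\bigr).
\end{equation}
The upper bound on $\beta$ is attained by the LR-test for $(a,M_1)$.}

\medskip
In \S2 we prove the inequality for Gaussian measures of ellipsoids on which
sufficiency rests. The main results are proved in \S3, and \S4 treats particular
cases. Two elementary lemmas are proved in the Appendix.

\section{Auxiliary Theorem}

We use three standard results.
\begin{itemize}
\item Marginals of a log-concave function are log-concave (Pr\'ekopa \cite{Pre}).
\item If $K$ is convex and symmetric about $0$, and $W\preceq V$, then
$\Q_{m,V}(K)\le\Q_{0,W}(K)$ (Anderson \cite{And}).
\item Let $t,\bar t$ be vectors with decreasing coordinates such that
$\sum_{i\le j}t_i\le\sum_{i\le j}\bar t_i$ for all $j$. Then $t$ is coordinatewise at
most some convex combination of permutations of $\bar t$ \cite{MOA}.
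\end{itemize}

\noindent{\bf Theorem 3.} {\it Let $V,V_0,V_1$ be positive definite, with
$(u,Vu)^2\le(u,V_0u)(u,V_1u)$ for all $u$. Let $A\succeq0$, $r>0$ and
$K=\{y:(y,Ay)\le r\}$. Then}
\begin{gather}
\Q_{0,V}(K)^2\ge\Q_{0,V_0}(K)\,\Q_{0,V_1}(K),\label{ell}\\
|I+VA|^2\le|I+V_0A|\,|I+V_1A|.\label{det}
\end{gather}

When $V$ is the matrix geometric mean of $V_0$ and $V_1$, inequality \eqref{ell} is
a case of the (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}. Our
hypothesis is weaker (see \S4.1), and it is the weaker hypothesis that is also
necessary in Theorem~1. The properties of weighted chi-square sums used below are
classical \cite{Oka,MOA}.

\medskip\noindent{\bf Proof.} Suppose that positive definite $W,W_0,W_1$ satisfy the
hypothesis. Choose a basis $(v_i)$ that is orthogonal for both $W_0$ and $W_1$. By
Hadamard's inequality the Gram determinant of $W$ in this basis is at most
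$$
\prod_i(v_i,Wv_i)\le\prod_i(v_i,W_0v_i)^{1/2}(v_i,W_1v_i)^{1/2}.
$$
A change of basis multiplies the three determinants by the same factor. Hence
\begin{equation}\label{had}
|W|^2\le|W_0|\,|W_1|.
\end{equation}
By the Cauchy--Schwarz inequality, the matrices $I+A^{1/2}VA^{1/2}$ and
$I+A^{1/2}V_iA^{1/2}$, $i=0,1$, satisfy the hypothesis. This proves \eqref{det}.

For \eqref{ell} we may assume $A\ne0$. Write $A=LL'$ with $L$ of full column rank, and
put $W=L'VL$ and $W_i=L'V_iL$. These matrices satisfy the hypothesis too. Let
$t,t^0,t^1$ be the vectors of logarithms of their eigenvalues, in decreasing order.

Apply \eqref{had} to the restrictions of the three forms to the span of the first $j$
eigenvectors of $W$. By interlacing, the determinant of the restriction of $W_i$ is
at most the product of the $j$ largest eigenvalues of $W_i$. Therefore
\begin{equation}\label{maj}
\sum_{i\le j}t_i\le\sum_{i\le j}\bar t_i\quad\text{for all }j,\qquad
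\text{where }\bar t=\tfrac12(t^0+t^1).
\end{equation}

The three probabilities in \eqref{ell} are $G(t)$, $G(t^0)$ and $G(t^1)$, where
$$
G(t)=\Pr\Bigl\{\sum_ie^{t_i}\xi_i^2\le r\Bigr\}
$$
and the $\xi_i$ are independent standard normal. The variable $z_i=\ln\xi_i^2$ has a
log-concave density, proportional to $\exp(z/2-e^z/2)$. The set
$\{(t,z):\sum_ie^{t_i+z_i}\le r\}$ is convex. So $G$ is log-concave by Pr\'ekopa's
theorem. It is also symmetric, and nonincreasing in each coordinate. From \eqref{maj}
we get $G(t)\ge G(\bar t)\ge\sqrt{G(t^0)G(t^1)}$. \qed

\medskip
The next lemma turns such inequalities into saddle points. It is a multiplicative
form of a familiar argument in robust statistics; compare \cite{VP}.

\medskip\noindent{\bf Lemma 1.} {\it Let $R(\theta,\cdot)$, $\theta\in\Theta$, be
positive continuous functions on a compact metric space $\T$. Suppose that each
attains its minimum $\rho(\theta)$ at a point of a set $\T_0\subset\T$. Suppose that for
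any $\theta_0,\theta_1\in\Theta$ there is $\theta\in\Theta$ with
\begin{equation}\label{mid}
R(\theta,\tau)^2\ge R(\theta_0,\tau)\,R(\theta_1,\tau)\qquad\text{for all }\tau\in\T_0 .
\end{equation}
If $\theta^*$ maximizes $\rho$, and $R(\theta^*,\cdot)$ has a unique minimizer $\tau^*$,
then $R(\theta,\tau^*)\le\rho(\theta^*)$ for all $\theta\in\Theta$.}

\medskip\noindent{\bf Proof.} Fix $\theta$. Iterating \eqref{mid}, we find for each
$t=2^{-j}$ a point $\theta_t$ such that
$R(\theta_t,\cdot)\ge R(\theta^*,\cdot)^{1-t}R(\theta,\cdot)^t$ on $\T_0$. Let
$\tau_t\in\T_0$ minimize $R(\theta_t,\cdot)$. Then
$$
\rho(\theta^*)\ge\rho(\theta_t)\ge R(\theta^*,\tau_t)^{1-t}\,R(\theta,\tau_t)^t .
$$
Since $R(\theta^*,\tau_t)\ge\rho(\theta^*)$, we have $R(\theta,\tau_t)\le\rho(\theta^*)$.
Since $R(\theta,\tau_t)\ge\rho(\theta)>0$, we also have
$R(\theta^*,\tau_t)\to\rho(\theta^*)$ as $t\to0$. Hence $\tau_t\to\tau^*$, and the claim
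follows by continuity. \qed

\medskip
We record some consequences of the Neyman--Pearson lemma. As $V\succeq I$, the function
$\ln(q_\theta/p)$ is a convex quadratic polynomial. If $\Q_\theta\ne\P$, it is not
constant. The optimal test is then unique up to null sets, and it is the indicator of
a closed convex set
$$
K_\theta=\{y:\ln(p/q_\theta)(y)\ge\gamma\}.
$$
In this case $0<\beta(\alpha,\theta)<1-\alpha$. If moreover $m=0$, then $K_\theta$ has
the form considered in Theorem~3. A set of laws containing $\P$ is trivially reducible,
by the test $\phi\equiv1-\alpha$. Finally, both sides of \eqref{basic} change by at
most $\epsilon$ if every alternative law is changed by at most $\epsilon$ in total
variation.

\medskip\noindent{\bf Lemma 2.} {\it With $D=D(\theta)$ we have
$|\ln\beta(\alpha,\theta)+D|\le c_\alpha(1+\sqrt D)$. If $\Q_\theta\ne\P$, the
threshold satisfies $\gamma\ge D-\sqrt{2D/\alpha}$.}

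\medskip\noindent{\bf Lemma 3.} {\it If $\F$ is reducible in a scheme at level $\alpha$,
then all maximizers in \eqref{basic} give the same law of $y$.}

\section{Proof of Theorem 1}

Clearly (i) implies (ii). We show that (iv) implies (i) and (iii), and then that each
of (ii) and (iii) implies (iv).

\subsection{Sufficiency: exact reduction}

Fix a scheme and a level.

Consider case (a), and let $\M$ be the set of matrices $V$ in \eqref{mV}. If
$C,C_0,C_1$ satisfy \eqref{lc}, then by the Cauchy--Schwarz inequality
$$
(u,Vu)\le\|u\|^2+\sum_j(H_j'u,C_0H_j'u)^{1/2}(H_j'u,C_1H_j'u)^{1/2}
\le(u,V_0u)^{1/2}(u,V_1u)^{1/2}.
$$
So $\M$ is compact and log-convex. We may assume $I\notin\M$.

Apply Lemma 1 with $\Theta=\M$ and $R(V,\phi)=\E_{0,V}\phi$. Take for $\T$ the tests of
level $\alpha$, with the weak-$*$ topology, and for $\T_0$ those that are indicators of
sets $\{(y,Ay)\le r\}$ with $A\succeq0$ and $r>0$. Condition \eqref{mid} is \eqref{ell}.
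We obtain $M\in\M$ whose Neyman--Pearson region $K$ satisfies
$\Q_{0,V}(K)\le\Q_{0,M}(K)$ for all $V\in\M$. By Anderson's inequality,
$\Q_{m,V}(K)\le\Q_{0,M}(K)$ for every $m$. Since $0\in\A$, the law $\Q_{0,M}$ is one of
the alternatives. Hence equality holds in \eqref{basic}.

Consider case (b). Now $V$ is fixed and $m$ is linear in $b$. For convex $K$ the
function $b\mapsto\Q_{m,V}(K)$ is log-concave, by Pr\'ekopa's theorem. Apply Lemma~1
with $\Theta=\conv\A$, taking for $\T_0$ the indicators of convex sets of level
$\alpha$. It shows that $\conv\A$ is reducible, with some least favorable mean $a$.

The function $b\mapsto\beta(\alpha,b)$ is a minimum of log-concave functions, so it is
log-concave. It is also even. Hence $\beta(\alpha,\lambda a)\ge\beta(\alpha,a)$ for
$0\le\lambda\le1$. Choosing $\lambda$ with $\lambda a\in\A$, we get
$$
\beta(\alpha,\A)\le\beta(\alpha,\conv\A)=\beta(\alpha,a)\le\beta(\alpha,\lambda a).
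$$
This proves (i).

\subsection{Sufficiency: condition (iii), and Theorem 2}

Let $M_1\succeq I$, $A_1=I-M_1^{-1}$ and $u=M_1^{-1}a$. Then
$$
\frac{p}{q_{a,M_1}}(y)=|M_1|^{1/2}
\exp\bigl\{-\tfrac12(y,A_1y)-(u,y)+\tfrac12(u,a)\bigr\}.
$$
Take the expectation under $\Q_{m,V}$. The factor $e^{-(u,y)}$ shifts the mean and
contributes $e^{(u,Vu)/2-(u,m)}$. For any mean, the expectation of $e^{-(y,A_1y)/2}$ is
at most $|I+VA_1|^{-1/2}$. Therefore
\begin{equation}\label{lap}
\E_\P\frac{q_{m,V}}{q_{a,M_1}}\le
\Bigl(\frac{|M_1|}{|I+VA_1|}\Bigr)^{1/2}
\exp\bigl\{\tfrac12(u,Vu)-(u,m)+\tfrac12(u,a)\bigr\}.
\end{equation}

Let $\M$ be a compact log-convex set of matrices $V\succeq I$, and let $M$ minimize
$D(0,V)$ on it. We claim that
\begin{equation}\label{detmin}
|I+V(I-M^{-1})|\ge|M|,\qquad V\in\M .
\end{equation}
Use Lemma 1 with $\T=\T_0=\{0\preceq A\preceq I\}$ and $R(V,A)=e^{\tr A}/|I+VA|$. The
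function $\ln R(V,\cdot)$ is strictly convex. Its minimum equals $-2D(0,V)$ and is
attained at $A=I-V^{-1}$. Condition \eqref{mid} is \eqref{det}, and the conclusion of
the lemma is \eqref{detmin}.

In case (a), condition (iii) follows from \eqref{lap} and \eqref{detmin} with $a=0$ and
$M_1=M$.

In case (b), take $M_1=V$. The set of means $m$ is a linear image of $\A$, so it is
radially convex. The minimum of $(m,V^{-1}m)$ on its convex hull is therefore attained
at a point $a$ of the set itself. Then $(u,m)\ge(u,a)=(u,Vu)$ for all these $m$, and
$|I+VA_1|=|V|$. So the right-hand side of \eqref{lap} is at most $1$.

\medskip\noindent{\bf Proof of Theorem 2.} Let $M$ be as in \eqref{detmin}. Let $a\in\A$
minimize $(m,B^{-1}m)$ on $\conv\A$. Put $u=B^{-1}a$ and $v=(B-M)u$, and define
$$
M_1=M+\frac{vv'}{(u,v)},
$$
with $M_1=M$ if $v=0$. Then $M\preceq M_1\preceq B$, so $M_1\in\M$. Also $M_1u=a$, so
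this $u$ is the one in \eqref{lap}.

For $(m,V)\in\A\times\M$ we have $(u,Vu)\le(u,Bu)=(u,a)\le(u,m)$. Thus the exponential
factor in \eqref{lap} is at most $1$. Since $A_1\succeq I-M^{-1}$, inequality
\eqref{detmin} gives $|I+VA_1|\ge|M|$. The matrix $M^{-1}M_1$ has at most one eigenvalue
different from $1$, so $|M_1|/|M|\le\|B\|$. This proves the first assertion.

The last bound and $\tr M_1^{-1}\le\tr M^{-1}$ also give
$D_*\le D(a,M_1)\le D_*+\frac12\ln\|B\|$. If $D(a,M_1)=0$, then \eqref{joint} is trivial.
Otherwise, by Markov's inequality, the LR-test for $(a,M_1)$ with threshold $\gamma$ has
miss probability at most $e^{-\gamma}\|B\|^{1/2}$ on all of $\A\times\M$. Lemma~2 and
\eqref{basic} now give both sides of \eqref{joint}. \qed

\subsection{Necessity}

Assume (ii) or (iii). Write $D_\Sc(\theta)$ for the divergence in the scheme $\Sc$. The
following lemma uses only the compactness of $\F$. Its proof resembles fixed point proofs
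that Chebyshev sets are convex \cite{Deu}.

\medskip\noindent{\bf Lemma 4.} {\it For any $\theta_0,\theta_1\in\F$ there is
$\theta\in\F$ such that, in all schemes simultaneously,}
\begin{equation}\label{conv}
D_\Sc(\theta)\le\tfrac12\bigl[D_\Sc(\theta_0)+D_\Sc(\theta_1)\bigr].
\end{equation}

\noindent{\bf Proof.} Call a parameter \emph{extremal} in a scheme if it maximizes
$\beta(\alpha,\cdot)$, under (ii), or if it minimizes $D$, under (iii). All extremal
parameters of a scheme give the same law of $y$. Under (ii) this is Lemma~3. Under (iii),
Jensen's inequality gives
\begin{equation}\label{jen}
D(\theta^*)-D(\theta)=\E_\P\ln(q_\theta/q_{\theta^*})\le0,
\end{equation}
with equality only if $q_\theta=q_{\theta^*}$.

Each inequality \eqref{conv} defines a closed subset of $\F$. So it suffices to treat
finitely many schemes $\Sc_1,\dots,\Sc_L$, with divergences $D_1,\dots,D_L$.

Fix an integer $N$. For a probability vector $\pi=(\pi_1,\dots,\pi_L)$ define a scheme
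$\Sc(\pi)$ as follows. For each $l$ it contains repetitions of $\Sc_l$ numbered
$j=0,\dots,N$, all with independent signal realizations and noise. In repetition $j$ the
matrices of $\Sc_l$ are multiplied by the gain
$$
\min\{1,\ \max(0,N\pi_l+1-j)\}.
$$
The dimensions of $\Sc(\pi)$ do not depend on $\pi$, and its matrices are continuous in
$\pi$. For each $l$ there are $\lfloor N\pi_l\rfloor+1$ repetitions with gain $1$, and at
most one other with nonzero gain. Hence, uniformly in $\pi$ and $\theta$,
\begin{equation}\label{add}
D_{\Sc(\pi)}(\theta)=N\sum_l\pi_lD_l(\theta)+O(1).
\end{equation}

Let $\theta(\pi)$ be extremal in $\Sc(\pi)$, and put
$$
z_l(\pi)=D_l(\theta(\pi))-\tfrac12\bigl[D_l(\theta_0)+D_l(\theta_1)\bigr].
$$
The law of $y$ under $\theta(\pi)$ is unique, and repetition $j=0$ always has gain $1$.
So $z(\pi)$ does not depend on the choice of $\theta(\pi)$. Both $\beta$ and $D$ are
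jointly continuous in $(\pi,\theta)$, so a limit of extremal parameters is extremal.
As $\F$ is compact, $z$ is continuous.

By extremality and Lemma 2,
$D_{\Sc(\pi)}(\theta(\pi))\le D_{\Sc(\pi)}(\theta_i)+O(\sqrt N)$ for $i=0,1$. With
\eqref{add} this gives
\begin{equation}\label{walras}
(\pi,z(\pi))\le O(N^{-1/2})\qquad\text{uniformly in }\pi .
\end{equation}

Map $\pi$ to the Euclidean projection of $\pi+z(\pi)$ onto the probability simplex. By
Brouwer's theorem this map has a fixed point $\pi$. At that point
$(\tilde\pi-\pi,z(\pi))\le0$ for every probability vector $\tilde\pi$. Taking for
$\tilde\pi$ the vertices and using \eqref{walras}, we obtain
$\max_lz_l(\pi)\le O(N^{-1/2})$. Any limit point of these $\theta(\pi)$ as $N\to\infty$
satisfies \eqref{conv} for $\Sc_1,\dots,\Sc_L$. \qed

\medskip
We now derive (iv) in three steps. Let $a$ be a point of least norm in $\A$, and let
$C_0,C_1\in\C$. Apply Lemma~4 to $\theta_i=(a,C_i)$, and denote the result by
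$\theta=(b,C)$. For a vector $u$ write $c=(u,Cu)$ and $c_i=(u,C_iu)$. Put
$g(x)=\ln(1+x)-x/(1+x)$.

\medskip\noindent{\it Step 1: $\C$ is log-convex.} In the scalar scheme
$y=h(u,s_1-s_2)/\sqrt2+\xi$ the mean cancels, and $2D=g(h^2c)$. For every $c\ge0$ we have
$h^{-2}e^{g(h^2c)}\to c/e$ as $h\to\infty$. Exponentiating \eqref{conv} and letting
$h\to\infty$ gives $c^2\le c_0c_1$, which is \eqref{lc}.

If $0\in\A$, we have obtained (a). From now on $0\notin\A$.

\medskip\noindent{\it Step 2: $\C$ is a single matrix.} In the scalar scheme
$y=\epsilon k^{-1/2}\sum_{j\le k}(u,s_j)+\xi$ we have
$$
2D=g(\epsilon^2c)+\frac{k\epsilon^2(u,b)^2}{1+\epsilon^2c}.
$$
Divide \eqref{conv} by $k\epsilon^2$ and let $k\to\infty$. This gives
\begin{equation}\label{probe}
\frac{(u,b)^2}{1+\epsilon^2c}\le\frac{(u,a)^2}{2}
\Bigl[\frac1{1+\epsilon^2c_0}+\frac1{1+\epsilon^2c_1}\Bigr].
\end{equation}
Letting $\epsilon\to0$, we get $|(u,b)|\le|(u,a)|$ for all $u$. So $b=\lambda a$ with
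$|\lambda|\le1$, and $|\lambda|=1$ by the choice of $a$.

The terms of order $\epsilon^2$ in \eqref{probe} now give $c\ge(c_0+c_1)/2$ whenever
$(u,a)\ne0$, and by continuity for all $u$. Together with $c\le\sqrt{c_0c_1}$ this forces
$c_0=c_1$. Hence $C_0=C_1$.

\medskip\noindent{\it Step 3: $\A$ is radially convex.} Let $H$ be an invertible
$d\times d$ matrix, and consider the scheme $y=k^{-1}\sum_{j\le k}Hs_j+\xi$. As
$k\to\infty$, the law of $y$ tends to $\mathcal N(Hb,I)$ in total variation, uniformly in
$b\in\A$. We claim that some $a_H\in\A$ satisfies
\begin{equation}\label{obtuse}
(Hb,Ha_H)\ge\|Ha_H\|^2\qquad\text{for all }b\in\A .
\end{equation}

Under (ii) the limiting family is reducible. Its minimax test therefore accepts on a
half-space $\{(y,Ha_H)\le\text{const}\}$, where $a_H$ is least favorable. Comparing the
miss probabilities at $b$ and at $a_H$ gives \eqref{obtuse}. Under (iii), let $a_H$ be a
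limit point of the means of $\theta^*$. Fatou's lemma gives
$\exp\{\|Ha_H\|^2-(Hb,Ha_H)\}\le1$, which is again \eqref{obtuse}.

Inequality \eqref{obtuse} extends to $\conv\A$. It shows that $0\notin\conv\A$, and that
$\|Ha_H\|\le\|Hb\|$ for $b\in\conv\A$. Fix such a $b$. Let $H$ be the identity on the
line through $b$, and multiplication by $1/\epsilon$ on its orthogonal complement. As
$\epsilon\to0$, any limit point of $a_H$ lies in $\A$ and has the form $\lambda b$ with
$|\lambda|\le1$. Finally $\lambda>0$, because $0\notin\conv\A$. So (b) holds, and
Theorem~1 is proved. \qed

\medskip\noindent{\bf Proof of Corollary 1.} If (iii) holds, then $\theta^*$ minimizes
$D$ by \eqref{jen}. The inequality in (iii) multiplies over repetitions. So the LR-test
for $\theta^*$ with threshold $\gamma$ has miss probability at most $e^{-\gamma}$ for
every sequence of parameters. Lemma~2 and \eqref{basic} give the limit.

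If (iii) fails in some scheme, take a minimizer $\theta^*$ of $D$ and a $\theta$ with
$\E_\P[q_\theta/q_{\theta^*}]>1$. Put $\Q^\delta=(1-\delta)\Q_{\theta^*}+\delta\Q_\theta$.
The derivative of $D(\P\|\Q^\delta)$ at $\delta=0$ is
$1-\E_\P[q_\theta/q_{\theta^*}]<0$. So $D(\P\|\Q^\delta)<\min_\F D$ for some small
$\delta$. The $N$-fold product of $\Q^\delta$ is a mixture of admissible alternatives.
Stein's lemma for this product gives
$\liminf N^{-1}\ln\beta_N\ge-D(\P\|\Q^\delta)$. \qed

\section{Examples. Particular cases}

\subsection{Zero mean and unknown covariance matrix}

A set with a least element in the order $\preceq$ is log-convex, but there are many
others. The geometric mean of positive definite matrices is
$$
C_0\#C_1=C_0^{1/2}\bigl(C_0^{-1/2}C_1C_0^{-1/2}\bigr)^{1/2}C_0^{1/2}.
$$
Simultaneous diagonalization and the Cauchy--Schwarz inequality show that it satisfies
\eqref{lc}. So every compact set closed under $\#$, that is, every compact geodesically
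convex set \cite{Bha,Wie}, has an exactly minimax LR-test in every scheme. Examples are
\begin{itemize}
\item the Riemannian balls $\{C:\tr\ln^2(\hat C^{-1/2}C\hat C^{-1/2})\le r\}$;
\item the likelihood confidence regions $\{C:\ln|C|+\tr(\hat CC^{-1})\le r\}$, where
$\hat C$ is a nonsingular sample covariance matrix;
\item their intersections with intervals $C_-\preceq C\preceq C_+$, with sets
$\{|C|\ge r\}$, and with the set of Kronecker products of given sizes.
\end{itemize}
Ordinary convexity is not sufficient. The segment joining $\diag(1,2)$ and $\diag(2,1)$
violates \eqref{lc}, so it is not reducible in some scheme.

Log-convexity goes strictly beyond geometric means. Let
$$
C_t=\begin{pmatrix}e^t&0\\0&e^{-t}\end{pmatrix}
+\frac{t^2}{20}\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad|t|\le t_0 .
$$
For a unit vector $u$ put $x=2u_1u_2$. The second derivative of $\ln(u,C_tu)$ at $t=0$ is
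$x^2+x/5+1/10\ge9/100$. So $\{C_t\}$ is log-convex if $t_0$ is small. On the other hand,
for $u=(1,-1)/\sqrt2$ we have $(u,C_su)\ge1$ for all $s$, whereas
$(u,(C_t\#C_{-t})u)=1-t^2/20+O(t^3)$. Thus, for small $t\ne0$, no member of the set lies
below $C_t\#C_{-t}$.

\subsection{Stationary signals with unknown spectral density}

Let $y_i=s_i+\xi_i$, $i=1,\dots,n$, where $(s_i)$ is a zero-mean stationary Gaussian
sequence with spectral density $e^\ell$. Its covariance is the Toeplitz matrix
$T_n(e^\ell)$, with $T_n(1)=I$. Suppose that $\ell\in\mathcal L$, where $\mathcal L$ is a
uniformly bounded convex set of even functions on $[-\pi,\pi]$, closed in $L^2$. Examples
are a band with a lower bound on the prediction error, and a ball in log-spectral or
Itakura--Saito distance within a band. No smoothness is assumed. Put $\psi(x)=g(e^x)$.

\medskip\noindent{\bf Corollary 2.} {\it For every $n$ and $\alpha$ there is
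$\ell^*\in\mathcal L$ whose LR-test is exactly minimax. Moreover,}
$$
\lim_{n\to\infty}\frac1n\ln\beta(\alpha,\mathcal L)=
-\min_{\ell\in\mathcal L}\frac1{4\pi}\int_{-\pi}^{\pi}\psi(\ell(\omega))\,d\omega .
$$

\noindent{\bf Proof.} We have
$$
(u,T_n(e^\ell)u)=\frac1{2\pi}\int_{-\pi}^\pi
\Bigl|\sum_ju_je^{ij\omega}\Bigr|^2e^{\ell(\omega)}\,d\omega .
$$
By the Cauchy--Schwarz inequality the set $\{T_n(e^\ell)\}$ is log-convex, and so is its
closure. Theorem~1 applies to the closure. The set $\mathcal L$ is weakly compact and the
integral is weakly lower semicontinuous in $\ell$. So every matrix in the closure
dominates some $T_n(e^\ell)$ with $\ell\in\mathcal L$. By Anderson's inequality the
maximum in \eqref{basic} is attained in $\mathcal L$. This proves the first assertion.

By Lemma 2 we now have $\ln\beta(\alpha,\mathcal L)=-\min_\ell D_n(\ell)+O(\sqrt n)$,
where $2D_n(\ell)=\tr\psi(\ln T_n(e^\ell))$. For fixed $\ell$, Szeg\H o's theorem
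\cite{GS} gives $D_n(\ell)/n\to(4\pi)^{-1}\int\psi(\ell)$. It remains to bound the minimum
from below.

The function $\psi$ is increasing and convex, since $\psi'(x)=(1+e^{-x})^{-2}$. The
operator Jensen inequality \cite{Bha} gives $\ln T_n(e^\ell)\succeq T_n(\ell)$. In any
orthonormal basis, $\tr\psi(T_n(\ell))$ is at least the sum of the values of $\psi$ at the
diagonal entries. Use the discrete Fourier basis with frequencies $\omega+2\pi j/n$ and
average over $\omega$. This yields
$$
\frac1nD_n(\ell)\ge\frac1{4\pi}\int_{-\pi}^\pi\psi(\sigma_n\ell)\,d\omega ,
$$
where $\sigma_n\ell$ is the Fej\'er mean. If $\ell_n\to\ell$ weakly along a subsequence,
then $\sigma_n\ell_n\to\ell$ weakly. Weak lower semicontinuity of $\int\psi$ completes the
proof. \qed

\subsection{Unknown mean and unknown covariance matrix}

Let $\|m-a_0\|\le r$ and $\|V-M_0\|\le\epsilon$, with $M_0-\epsilon I\succeq I$. Theorem~2
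applies and gives
$$
D_*=D(0,M_0-\epsilon I)+\tfrac12\min_{\|m-a_0\|\le r}
\bigl(m,(M_0+\epsilon I)^{-1}m\bigr).
$$
The covariance term is governed by the smallest admissible matrix and the mean term by the
largest. One matrix $M_1$ realizes both, up to an additive $\frac12\ln\|M_0+\epsilon I\|$.

In a particular scheme, exact reduction may hold although (iv) fails. For instance, let
$\A$ be convex and $V=\sigma^2M_0\succeq I$, with $\sigma$ in a compact interval. For
convex $K$, the probability $\Q_{m,V}(K)=\Q_{0,M_0}(K/\sigma-m/\sigma)$ is log-concave in
$(1/\sigma,m/\sigma)$. These pairs form a convex set, so Lemma~1 gives reducibility at every
level. We have not characterized reducibility in one fixed scheme. Nor have we classified
sets $\F$ that are not products, although Lemma~4 gives a necessary condition for them.

\section*{Appendix}

\noindent{\bf Proof of Lemma 2.} The case $\Q_\theta=\P$ is trivial. Otherwise let
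$\Lambda=\ln(p/q_\theta)$, and let $a_i\in[0,1)$ be the eigenvalues of $I-V^{-1}$. Under
$\P$ the variable $\Lambda$ has mean $D$ and variance
$$
\tfrac12\sum_ia_i^2+\|V^{-1}m\|^2\le\sum_i\bigl[-\ln(1-a_i)-a_i\bigr]+(m,V^{-1}m)=2D .
$$
Since $\P\{\Lambda<\gamma\}=\alpha$, Chebyshev's inequality gives
$\gamma\ge D-\sqrt{2D/\alpha}$. Also $\beta(\alpha,\theta)\le e^{-\gamma}$.

For the lower bound put $t=D+2\sqrt{D/(1-\alpha)}$, so that
$\P\{\Lambda>t\}\le(1-\alpha)/2$. Every test of level $\alpha$ then satisfies
$$
\E_\theta\phi\ge e^{-t}\,\E_\P[\phi\,\mathbf 1\{\Lambda\le t\}]\ge e^{-t}(1-\alpha)/2 .
\eqno\qed
$$

\medskip\noindent{\bf Proof of Lemma 3.} Let $\Q_1,\Q_2$ be the laws of two maximizers,
with densities $q_1,q_2$. If the maximum is $1-\alpha$, both equal $\P$. Otherwise a
minimax test is optimal against both, so their Neyman--Pearson regions are the same closed
convex set $K$. Thus $K=\{f_1\le0\}=\{f_2\le0\}$, where $f_i=\ln(q_i/p)+\gamma_i$ are
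convex quadratic polynomials.

Choose $y_0$ where both are negative, and write
$$
f_i(y_0+tv)/|f_i(y_0)|=-1+l_it+k_it^2,\qquad k_i\ge0 .
$$
The roots of $x^2-l_ix-k_i$ are the reciprocals of the endpoints of the interval
$\{t:y_0+tv\in K\}$, with $1/\infty=0$. So $l_i$ and $k_i$ do not depend on $i$. Hence
$f_2=\lambda f_1$ for some $\lambda>0$, and $q_2/q_1$ is proportional to
$e^{(\lambda-1)f_1}$.

If $\lambda\ne1$, the ratio $q_2/q_1$ is strictly monotone in $f_1$. Then
$\Q_2(K)/\Q_1(K)\ne\Q_2(K^c)/\Q_1(K^c)$, which contradicts $\Q_1(K)=\Q_2(K)$. So
$\lambda=1$ and $q_1=q_2$. \qed

\end{document}
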